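# Human-Friendly Strategies Can Take Superpolynomial Time to Converge in Repeated Keyword Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted balanced bidding is a simple strategy for repeated keyword auctions. When all advertisers use it, the auction eventually reaches the Vickrey–Clarke–Groves (VCG) outcome, but the known bound on the number of rounds is exponential in the number of slots. We show that no polynomial bound exists. For infinitely many $m$, we construct an auction with $m$ slots and $m$ bidders in which simultaneous updates produce no locally envy-free outcome, and hence not the VCG outcome, during the first $2^{\Omega(m^{1/3})}$ rounds. The valuations are exponentially close and the bid grid is exponentially fine. However, all numbers have polynomially many bits, and consecutive click-through rates differ by a factor of at least two. The same auction gives the same bound for the two variants introduced by Belardinelli et al., which add knowledge of opponents' valuations and recall of past outcomes. The proof makes the bidders run a binary counter.

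## 1 Introduction

The advertising slots on a page of search results are commonly sold by the Generalized Second Price (GSP) auction [5, 10]. The auction is repeated, and advertisers revise their bids as they observe prices. An equilibrium is therefore a useful prediction only if plausible bidding rules lead to it. Cary et al. [3] showed that *balanced bidding* (BB) may cycle when all bidders update at once. They also showed that *restricted balanced bidding* (RBB), in which nobody aims above her current slot, always converges to the VCG outcome.

Belardinelli et al. [2] express these rules as natural strategies [7], that is, as lists of guarded actions meant to be intelligible to people. They also introduce two variants. *Knowledge grounded RBB* (KBB) uses what a bidder knows about the valuations of others. *BB with recall* (BBR) plays BB at new outcomes and RBB at outcomes that have occurred before. Their Propositions 4 and 6 state that RBB and BBR converge, as temporal properties of the form $\mathbf{FG}\,\varphi_{\mathrm{VCG}}$.

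We ask whether "eventually" in these properties can be replaced by a polynomial deadline. For $m$ slots, the analysis in [3] bounds the convergence time of RBB by $2^m$ times a numerical factor. That factor is polynomial in the binary size of the auction when the ratios of consecutive click-through rates are bounded away from $1$. To our knowledge, it has not been settled whether the factor $2^m$ can be replaced by a polynomial.

**Contribution.** We show that it cannot, and that neither KBB nor BBR removes the delay.

**Theorem 1.** *For every integer $D\ge4$ there is a keyword auction $\mathcal G_D$ with $m=\Theta(D^3)$ slots and $m$ bidders with distinct valuations such that:*

1. *The valuations, click-through rates and price increment are dyadic rationals with $\mathrm{poly}(m)$ bits. Each slot has at least twice the click-through rate of the slot below it.*
2. *Suppose that all bidders use RBB, all use KBB, or all use BBR, updating simultaneously from the initial state. Then none of the first $2^{D-3}$ outcomes is locally envy-free. In particular, none is the VCG outcome.*

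The theorem holds for every fixed rule for choosing among equally good slots. All bids in these rounds are exact multiples of the increment, so rounding plays no role. For contrast, we observe that with as many bidders as slots, RBB converges from the initial state in $m$ rounds under a monotonicity condition on the click-through ratios (Proposition 1).

### 1.1 Related work

The closest work is that of Cary et al. [3]. Their convergence proof tracks a stable set of bidders in the lowest slots, which progresses in a lexicographic order. Our chains are their stable sets, and their order suggested a counter to us. Our task is to make an actual auction visit exponentially many such sets. Binary counters are a familiar source of lower bounds for improvement dynamics, as in Friedmann's work on parity games [6].

Other convergence results for GSP concern different dynamics, such as BB with randomly ordered updates [3, 4] and the best-response auctions of Nisan et al. [8]. Circuit simulation and chaos have been found in autobidding systems with several items [1, 9]. There, a construction can choose which bidders compete for which items. Here all bidders compete for the same slots, and each bidder and each slot is described by one number.

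**Outline.** Sec. 2 fixes the model and Sec. 3 constructs the auction. Sec. 4 proves the bound for RBB and KBB, and Sec. 5 extends it to BBR. Sec. 6 discusses what remains open.

## 2 Preliminaries

We use the auction of [2], with as many bidders as slots. Unlike [2], we number slots and ranks **from the bottom**.

### 2.1 Repeated Keyword Auctions

The slots have click-through rates $0<\theta_1<\dots<\theta_m\le1$. Bidder $a$ has a valuation $v_a\in(0,1]$, and we name the bidders so that $v_1<\dots<v_m$. We call a bidder *smaller* or *larger* than another according to this order. Bids are multiples of an increment $\mathsf{inc}$.

In each round the bids are sorted as $\beta_1\le\dots\le\beta_m$, and we put $\beta_0=0$. The bidder of rank $t$ receives slot $t$ at price $\beta_{t-1}$ per click. The allocation and the prices form the *outcome*, or state. In the *initial state*, no slot is allocated and all prices are zero.

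At current prices, the utility of slot $t$ to a bidder with valuation $v$ is $\theta_t(v-\beta_{t-1})$. An outcome is *locally envy-free* if nobody strictly prefers the slot just above her own. The *VCG outcome* has the allocation and total payments of the truthful VCG mechanism. It is locally envy-free [5, 10].

### 2.2 Bidding Strategies

Let $\gamma_t=\theta_t/\theta_{t+1}$ for $t<m$, and let $\gamma_m=1/2$. A bidder with valuation $v$ who *targets* slot $t$ next bids

$$(1-\gamma_t)v+\gamma_t\beta_{t-1}. \tag{1}$$

We also say that she *follows rank* $t-1$. The strategies of [2] act as follows.

- **BB** targets a slot of maximum utility.
- **RBB** targets a slot of maximum utility among the bidder's own slot and those below it. A bidder without a slot targets slot $1$.
- **KBB** computes the RBB bid. If another bidder holds the target, KBB bids the minimum of the RBB bid and that bidder's valuation, provided this minimum is known. Otherwise it makes the RBB bid.
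- **BBR** acts as RBB if the current outcome has occurred earlier in the play, and as BB otherwise.

### 2.3 Chains

**Definition 1.** A *chain* of length $c$ consists of bidders $a_1<\dots<a_c$ at ranks $1,\dots,c$ such that $\beta_t=(1-\gamma_t)v_{a_t}+\gamma_t\beta_{t-1}$ for all $t\le c$. The bidder of rank $c+1$ is the *front*.

A chain of length $m$ gives the VCG outcome, since its equations are the recursion for VCG payments.

**Lemma 1.** *Under RBB, the members of a chain repeat their bids. The front follows rank $i$, where $i$ is the number of chain members smaller than her.*

*Proof.* If $t\le c$ and $t<m$, the gain from following rank $t$ rather than rank $t-1$ is

$$\theta_{t+1}(v-\beta_t)-\theta_t(v-\beta_{t-1})=(\theta_{t+1}-\theta_t)(v-v_{a_t}).$$

This is positive for $v>v_{a_t}$ and negative for $v<v_{a_t}$. ∎

The front *drops* if $i<c$. She *settles* if $i=c$ and her new bid has rank $c+1$, so that the chain grows.

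**Proposition 1.** *Suppose that $\gamma_1\ge\dots\ge\gamma_m$ and that the bids (1) are made exactly. Then RBB reaches the VCG outcome from the initial state within $m$ rounds and stays there.*

*Proof.* The first bids are ordered by valuation. We show that this order persists. Let bidders with valuations $v<v'$ target slots $t$ and $t'$. If $t>t'$, both slots are available to both bidders. Adding their optimality conditions then gives $(\theta_t-\theta_{t'})(v-v')\ge0$, which is false.

Hence $t\le t'$, so $\gamma_t\ge\gamma_{t'}$ and $\beta_{t-1}\le\beta_{t'-1}$. Also $\beta_{t-1}<v$, because slot $1$ is free. By (1), the smaller bidder again bids less. By Lemma 1, the chain therefore gains a member in each round. ∎

This covers geometric click-through rates with ratio at least $1/2$. A slow example has to use the ratios to move small bidders above large ones.

## 3 The Auction $\mathcal G_D$

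We first reduce RBB to a process on integers, and then choose the parameters of that process.

### 3.1 Positions and Slack

Let $n\ge4$, and let $\varepsilon_1,\dots,\varepsilon_n$ be positive integers, called *steps*. Put $Y_t=\varepsilon_1+\dots+\varepsilon_t$, $H=Y_n$ and $\varepsilon_{n+1}=H+1$. Let $B$ be the power of two with $8n\le B<16n$, and let $\delta=B^{-2H-2}$. The auction has $m=n+2$ slots, with

$$\theta_m=1,\qquad \gamma_t=B^{-\varepsilon_t}\quad(t\le n+1),\qquad \mathsf{inc}=B^{-8H},$$

$$v_a=\frac{1+a\delta}{16}\quad(a\le n),\qquad v_{n+1}=\frac14,\qquad v_{n+2}=1.$$

Bidders $1,\dots,n$ are *ordinary*, and their valuations lie in $(1/16,1/12)$. Every BB or RBB bid lies in $[v/2,v)$. So bidders $n+1$ and $n+2$ always hold ranks $n+1$ and $n+2$. After the first round, no ordinary bidder targets the top slot.

Since $\gamma_n,\gamma_{n+1}\le1/32$, after the first round bidder $n+2$ always targets her own slot, and bidder $n+1$ prefers her own slot to all lower ones. We disregard these two bidders except where they are mentioned. We compute with the exact bids (1), and check at the end of Sec. 5 that they lie on the grid.

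**Definition 2.** The price $\beta_0$ has the empty *lineage*. If an ordinary bidder $a$ follows rank $i\le n$, the lineage of her new bid is that of $\beta_i$, extended by the pair $(a,\varepsilon_{i+1})$. The *position* of a bid is the sum of the steps in its lineage. We write $y_i$ for the position at rank $i$. The *slack* of rank $i$ is $U_i=Y_i-y_i$, with $U_0=0$.

Thus a bidder who follows rank $i$ *lands* at position $y_i+\varepsilon_{i+1}$. The ranks of a chain have slack zero.

**Lemma 2.**

1. *Bids with positions at most $2H+1$ are less than $1/16$. They are ordered by position and, at equal positions, by the names of their owners.*
2. *If all positions are at most $H$ and $U_i>U_{i'}$, every ordinary bidder strictly prefers following rank $i$ to following rank $i'$.*
3. *In the RBB play from the initial state, $y_t\le Y_t$ always holds for $t\le n$.*
4. *In that play, the amount of an ordinary bid determines its lineage.*

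*Proof.* Let a bid $b$ have a lineage with bidders $g_1,\dots,g_L$ and partial sums $0=z_0<\dots<z_L=y$. Induction using (1) gives

$$16b=1-B^{-y}+\delta u,\qquad u=B^{-y}\sum_{i=1}^L g_i\,(B^{z_i}-B^{z_{i-1}}). \tag{2}$$

The number $u$ is a convex combination of $0,g_1,\dots,g_L$, with weight at least $1-1/B$ on the owner $g_L$. Hence $0\le u\le n$ and $|u-g_L|\le1/8$. Statement 1 follows because $\delta n<B^{-2H-1}$.

We have $\theta_{i+1}=\theta_1B^{Y_i}$. By (2), the utility of following rank $i$ is $\frac{\theta_1}{16}B^{U_i}(1+\eta)$, where $|\eta|\le n\delta B^{y_i}\le1/8$. This gives Statement 2.

For Statement 3, all ordinary bidders first land at $Y_1$. Later, a bidder of rank at most $t$ follows some rank $i<t$ with $U_i\ge U_0=0$. She lands at $Y_{i+1}-U_i\le Y_t$. So at least $t$ bidders land at or below $Y_t$.

Finally, $b$ determines $y$ by Statement 1, and hence it determines $u$. In base $B$, the integer $uB^y/(B-1)$ has the digit $g_i$ in places $z_{i-1},\dots,z_i-1$. Under RBB nobody follows her own bid, so consecutive $g_i$ differ. The digits therefore determine the lineage. ∎

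Under RBB, then, each bidder follows a rank of maximum slack among the ranks below her own.

### 3.2 The Steps

Fix $D\ge4$ and define, in this order,

$$q=D+1,\qquad d=8D,\qquad K_0=\sum_{t=q+1}^{d}\big((4d-2t)(d-t+2)-1\big),$$

$$V=d^3/2,\qquad W=V+5d,\qquad Z=W+K_0+V+6d+1,$$

$$j=Z+W-d+2,\qquad F=j+W,\qquad n=j+Z-1,\qquad \xi=9d^2n.$$

Then $n=F+K_0+V+6d=\Theta(D^3)$.

Put $M=256dn\xi$. We write $(\ell,f,o)$ for the integer $\ell M^2+fM+o$, and call the three components its *level*, *shift* and *offset*. We write $\operatorname{lev}$ for the level. With $h=(2,1,0)$, the steps are as follows.

| Rank $t$ | Step $\varepsilon_t$ | Purpose |
|---|---|---|
| $t\le d$, $t\ne q$ | $(2d-t)h$ | send bidders to the top |
| $t=q$ | $(1,0,\xi)$ | select the next bidder to drop |
| $t=d+1$ | $(1,0,-1)$ | supply a front who does not drop |
| $d+2\le t\le F$, $t\ne j$ | $(1,0,0)$ | let two groups merge |
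| $t=j$ | $dh$ | rotate the upper ranks |
| $F<t\le n-6d$ | $(1,0,t-F)$ | keep bidders in order |
| $n-6d<t\le n$ | $(1,0,\xi+t)$ | put large bidders just above the selected one |

This completes the definition of $\mathcal G_D$. As $H$ is polynomial in $D$, Statement 1 of Theorem 1 holds.

Steps of level $1$ and their ranks are called *short*. The other $d$ steps and ranks are *long*. A long step has level in $[2d,4d)$ and positive shift. Short steps have shift zero, and they are nondecreasing from rank $d+1$ on.

Every step in the table lies between $M^2/2$ and $4dM^2$. So a position of at most $H$ is a sum of at most $8dn$ steps. In a signed sum of at most four such positions, the shift and the offset have absolute value at most $M/4$. We may therefore add triples componentwise, and **compare positions and slacks lexicographically**.

**Idea of the construction.** Call bidders $1,\dots,2D$ *low* and the other ordinary bidders *high*. The low members of the chain encode a binary number, and one increment has two parts.

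In the *refill*, a low bidder $x$ is selected and placed above a long queue of high bidders. The chain grows from this queue until $x$ is the front. In the *collapse*, $x$ drops. This makes a slot just above her cheap, and nearly all bidders above her gather at one position. The chain members larger than $x$ are thereby removed, which performs the carry. The gathered bidders are sorted by name, which allows the next $x$ to be selected by rank.

## 4 Strategies without Recall

Throughout this section we consider the RBB play in $\mathcal G_D$.

### 4.1 Regular States

**Definition 3.** Consider a state with a designated chain of length $c$, where $1\le c<F$. Let $p$ be the level of the front. The *cluster* consists of the bidders outside the chain at level $p$, who occupy ranks $c+1,\dots,\rho$. The ordinary bidders above them are the *flyers*. The state is *regular* if:

- **(R1)** $p\le\operatorname{lev}Y_{c+1}$, with equality if rank $c+1$ is short.
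- **(R2)** Every shift in the cluster is at most that of $Y_{c+1}$. The inequality is strict for the front, and it is strict for the whole cluster if $p<\operatorname{lev}Y_{c+1}$.
- **(R3)** There are at most $d$ flyers. Their levels are at least $p+2d-1$, except possibly for one flyer at position $Y_{c+1}$.

**Lemma 3.** *In a regular state, $U_{c+1}>0$ and rank $\rho$ is the unique rank of maximum slack. Cluster members other than the front target their own slots, and flyers follow rank $\rho$.*

*Suppose also that the front is larger than all chain members and that $c+1<F$. Then the next state is regular, with cluster level $p+1$. The front settles if $p=\operatorname{lev}Y_{c+1}$. Otherwise she lands above everyone else who lands at level $p+1$.*

*Proof.* By (R1) and (R2), $U_{c+1}>0$. Slack increases strictly along the cluster, because all steps have positive level.

The flyers occupy short ranks. For a flyer of rank $t$ and level at least $p+2d-1$, the level of $U_t-U_\rho$ is at most $d-(2d-1)<0$. Any other flyer has rank $\rho+1$ and position $Y_{c+1}$, and then $p<\operatorname{lev}Y_{c+1}$. In that case $U_{\rho+1}-U_\rho$ has nonpositive level and, by (R2), negative shift. This proves the first part.

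The flyers now land at level $p+1$, as do the cluster members at short ranks above the front. Each inherits the shift of an old cluster member. The cluster members at long ranks above the front land at level at least $p+2d$. The front lands at $Y_{c+1}$, by Lemma 1. All new flyers come from long ranks, so (R3) is preserved.

Suppose $p=\operatorname{lev}Y_{c+1}$. Then the front settles, and (R1) holds for the longer chain. If rank $c+2$ is long, the shift of $Y_{c+2}$ exceeds every shift in the new cluster. If it is short, its occupant inherits the shift of the old front, so the inequality remains strict for the new front. Either way (R2) holds.

Suppose $p<\operatorname{lev}Y_{c+1}$. Then all inherited shifts are smaller than that of $Y_{c+1}$. The old front becomes either the top of the new cluster or the exceptional flyer, and (R1) and (R2) hold again. ∎

### 4.2 Refilling the Chain

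**Definition 4.** A *start state* is a regular state such that:

- the chain consists of $c\le D-2$ low bidders, all smaller than the front;
- $p<\operatorname{lev}Y_{c+1}$;
- ranks $c+2,\dots,n-d$ share one position $\pi$.

The *pool* is the set of bidders above the front who have position $\pi$. A low bidder is *missing* if she is in neither the chain nor the pool. The *selected* bidder is the one of rank $q$.

The pool is ordered by name, so the selected bidder is its $(D-c)$-th smallest member.

For $z\ge j-1$, call a state *$z$-separated* if $y_t<y_{t+1}$ whenever $z\le t<F$. Every state is $F$-separated. We will use the following fact repeatedly.

> **(S)** In a $z$-separated state, let $t>\max(z,j)$. If the bidders of ranks $t$ and $t+1$ target their own slots, the first lands strictly below the second. When $z=j-1$, the same holds for ranks $j-1$ and $j+1$.

Indeed, $y_{t-1}\le y_t$ and $\varepsilon_t\le\varepsilon_{t+1}$. The first inequality is strict for $t\le F$, and the second for $t\ge F$. For the last claim, $y_{j-2}<y_j$ and $\varepsilon_{j-1}=\varepsilon_{j+1}$.

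**Lemma 4.** *Consider a start state with chain $A$ whose selected bidder $x$ is low. The play proceeds through regular states to a $(j-1)$-separated regular state without flyers in which, for some $r$ with $j<r\le F-5d+1$:*

1. *the chain has length $r-1$ and consists of $A$ followed by high bidders;*
2. *the front is $x$;*
3. *the bidders of ranks $r+1,\dots,r+5d$ are high.*

*Proof.* We divide the play into three phases. In each we check that the front is larger than all chain members, so that Lemma 3 keeps applying.

**Phase 1: until the chain has length $d$.** In a round whose front has rank $t\le d$, the *leavers* are the bidders at ranks $t+1,\dots,d$ and $j$, together with the front unless she settles. Their number $\lambda$ is $d-t+1$ if the front settles, and $d-t+2$ otherwise. The *stayers* are the cluster members at ranks above $d$ other than $j$.

We first count rounds and leavers. For $q<t\le d$, the front has rank $t$ for exactly $4d-2t$ rounds and settles in the last of them. Over all these $t$, there are $K_0$ leavers. The front also takes at most $D$ ranks in $[2,q]$. Each lasts at most $4d$ rounds, with at most $d$ leavers per round, and $4Dd^2=V$. So the phase has at most $4d^2$ rounds, and its total number $K$ of leavers satisfies

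$$K_0\le K\le K_0+V. \tag{3}$$

Summing over the rounds of the phase also gives

$$\sum(\lambda-1)\ \ge\ 2d\sum_{t=q+1}^d(d-t)\ =\ d(d-q)(d-q-1)\ \ge\ 288D^3\ \ge\ W+1. \tag{4}$$

Call the bidders between the chain and $x$ the *queue*. We claim that after $i\ge1$ rounds, with $K'$ leavers so far:

- **(a)** $x$ has rank $n-6d+1-K'$, which exceeds $F$ by (3).
- **(b)** The queue consists of high bidders in increasing order, all larger than the chain members.
- **(c)** Every queue position has the form $\pi+(i,0,o)$ with $-i\le o\le in$.
- **(d)** The $5d$ bidders just above $x$ are high members of the cluster.

In the first round the front does not settle, and $x$ lands at $\pi+(1,0,\xi)$. The stayers of ranks at most $n-6d$ land below her, with offsets in $[-1,n]$ relative to $\pi$. They keep their order, because their steps are nondecreasing and their names increase. Everyone else outside the chain lands above $x$, beginning with the $5d$ bidders of ranks $n-6d+1,\dots,n-d$. A pool member of rank above $d$ has name at least $d-|A|>2D$, so she is high. This gives (a)–(d) for $i=1$.

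Now assume (a)–(d) after $i$ rounds. The front and all leavers belong to the queue. By (b), the stayers in the queue keep their order. The stayers at ranks above $F$ have strictly increasing steps. Hence $x$ remains above the stayers in the queue, and the stayers above $x$ remain above her in the same order. The flyers land above all stayers.

Bidder $x$ and the stayers in the queue follow queue members, using steps with offsets in $[-1,n]$. This preserves (c), and it puts $x$ at relative offset at most $(i+1)n$. A leaver of rank $q$ lands at the same level and shift as $x$, with relative offset at least $\xi-i>(i+1)n$. So she lands above $x$, and she is high. By Lemma 3, every other leaver lands above all stayers. Thus (a), (b) and (d) are preserved too.

In a round with $\lambda$ leavers, a stayer of rank $t>j$ who ends up in the queue moves to rank $t-\lambda$. The stayer of rank $j-1$ moves to rank $j-\lambda$. By (S), a $z$-separated state therefore becomes $\max(j-1,\,z+1-\lambda)$-separated. We start from $z=F=j+W$, so by (4) the phase ends in a $(j-1)$-separated state.

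At that point $x$ has rank $F+1+g$, where $g=K_0+V-K\in[0,V]$. The only flyer is the bidder who has just left rank $j$.

**Phase 2: until the chain has length $j$.** There is at most one flyer during this phase, so all bidders above rank $j$ target their own slots.

While the front has rank below $j$, she settles in one round, and the other bidders below rank $j$ keep their order. The bidder of rank $j$ becomes the flyer. By (S), the bidders of ranks $j+1,\dots,n$ move down one rank in order, and the state remains $(j-1)$-separated. Each such round thus rotates the $Z$ bidders of ranks $j,\dots,n$ cyclically by one place. There are $j-1-d$ such rounds.

The front then has rank $j$ for $2d$ rounds. Provided no front drops, each of the first $2d-1$ rounds sends the front to rank $n$, by Lemma 3, and so is one more rotation. In the last round the front settles and all ranks are kept. The total number of rotations is

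$$(j-1-d)+(2d-1)=Z+W.$$

Consequently, the successive fronts in these $2d$ rounds are the bidders who held ranks $F-2d+1,\dots,F$ at the end of Phase 1. They belonged to the queue and had ranks above $j$. By (b), they are larger than all chain members, so indeed none drops.

At the end of the phase, ranks $j,\dots,j+g$ hold the queue members who had ranks $F,\dots,F+g$. Bidder $x$ has rank $r=j+1+g$, and the $5d$ high bidders of (d) are just above her.

**Phase 3: until $x$ is the front.** No long rank remains outside the chain, and there are no flyers. By (S), all ranks are kept and the state remains $(j-1)$-separated. The remaining $g$ queue members settle in turn. Finally, $r\le j+1+V=F-5d+1$. ∎

### 4.3 The Collapse

**Lemma 5.** *In the final state of Lemma 4, put $A'=\{a\in A:a<x\}\cup\{x\}$ and $s=|A'|$. If $s\le D-2$, then three rounds later the play is in a start state with chain $A'$. Every missing bidder of that state is a member of $A$ larger than $x$.*

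*Proof.* Let $a$ be the chain member of rank $s$. She is the smallest chain member larger than $x$.

**First round.** By Lemma 1, $x$ drops to position $Y_s$, just below $a$. The chain is now $A'$, and the old chain members larger than $x$ have each moved up one rank. The bidders above rank $r$ keep their order by (S), and have level $\operatorname{lev}Y_r+1$. The new slacks satisfy

$$U_t=0\ \ (t\le s),\qquad U_t=\varepsilon_t\ \ (s<t\le r),\qquad \operatorname{lev}U_t=t-r-1\ \ (t>r). \tag{5}$$

**Second round.** The step $\varepsilon_{s+1}$ is larger than all later steps in the table. Let $L\le4d-4$ be its level. By (5), the bidders of ranks $s+2,\dots,r+L+1$ follow rank $s+1$. Those of ranks at least $r+L+3$ target their own slots. The bidder of rank $r+L+2$ does one or the other.

Hence the set $G$ of bidders who follow rank $s+1$ comes from ranks $s+2,\dots,\rho+1$, for some $\rho\in\{r+L,\,r+L+1\}$. Note that $j<\rho+1\le F$. By Lemma 4, each member of $G$ is either high or a member of $A$ larger than $x$.

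Since $s+2<q$, all of $G$ lands at

$$Q=Y_s+\varepsilon_{s+2}=Y_{s+1}-h.$$

The front $a$ lands at $Y_{s+1}$. So $G$ now occupies ranks $s+1,\dots,\rho$, bidder $a$ has rank $\rho+1$, and the bidders above her have level $\operatorname{lev}Y_r+2$.

In this state $U_{s+1}=h>0$. Slack increases strictly up to rank $\rho$, where its level is at least $\rho-s\ge j-D$. Next, $U_{\rho+1}=U_\rho+(1,0,0)-h<U_\rho$. For $t\ge\rho+2$,

$$\operatorname{lev}U_t=t-r-2<n-j=Z-1<j-D.$$

So rank $\rho$ is the unique rank of maximum slack.

**Third round.** Everyone above rank $\rho$ follows it and lands at $\pi=Q+(1,0,0)$. The bidder of rank $t\in[s+2,\rho]$ lands at $Q+\varepsilon_t$. The front belongs to $G$, so she is larger than $x$ and lands at $Y_{s+1}$. Above the chain we now find, in order:

- the bidder from rank $d+1$, at $\pi-(0,0,1)$;
- the pool, at $\pi$;
- the bidder from rank $q$, at $\pi+(0,0,\xi)$;
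- the flyers, who come from the long ranks above $s$.

The cluster has level $\operatorname{lev}Y_{s+1}-1$, and its shift is one less than that of $Y_{s+1}$. One flyer is at $Y_{s+1}$, and the others are at least $2d-1$ levels above the cluster. At most $d$ bidders lie above the pool. Everyone outside the chain and the pool belongs to $G$, including the new front. This is a start state of the required form. ∎

### 4.4 The Counter

For a set $A$ of low bidders with at most one member in $[D,2D]$, define

$$\operatorname{val}(A)=\sum_{a\in A}2^{\,D-\min(a,D)}.$$

Bidders $1,\dots,D-1$ each represent one binary digit. Any bidder in $[D,2D]$ may represent the last digit.

**Proposition 2.** *For each $i=0,\dots,2^{D-3}-1$ in turn, the RBB play visits a start state whose chain has value $2^{D-1}+i$.*

*Proof.* We maintain three further conditions. The chain has at most one member in $[D,2D]$. At most $D$ bidders are missing. If the value is odd, nobody is missing.

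After the first round, all ordinary bidders are at $Y_1$. This is a start state with chain $\{1\}$, in which only bidder $2$ is missing. Now consider a start state that satisfies the conditions, with chain $A$ of size $c$ and selected bidder $x$.

Suppose $\operatorname{val}(A)$ is even, so that $A\subseteq[1,D-1]$. The pool has at most $D-1-c$ members smaller than $D$, and at least $2D-c-D=D-c$ low members. Its $(D-c)$-th member $x$ therefore lies in $[D,2D]$. So $A'=A\cup\{x\}$, the value grows by one, and Lemma 5 leaves nobody missing.

Suppose $\operatorname{val}(A)$ is odd. Exactly $D-c$ bidders in $[1,D-1]$ lie outside $A$, and all are in the pool. So $x$ is the largest of them. Passing to $A'$ sets the least significant zero digit and clears all less significant digits. The value again grows by one, and at most $|A|\le D$ bidders become missing.

As long as $2^{D-1}\le\operatorname{val}(A')<2^{D-1}+2^{D-3}$, neither bidder $2$ nor bidder $3$ belongs to $A'$. Hence $|A'|\le D-2$, as Lemma 5 requires. ∎

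Let $\mathbf b^0,\dots,\mathbf b^N$ be the profiles of ordinary bids in this play, from the first round up to the last of these start states. Then $N+1\ge2^{D-3}$.

*Proof of Theorem 1 for RBB and KBB.* Each $\mathbf b^k$ is either regular or one of the two intermediate states of Lemma 5. In every case the rank of the front has positive slack, and the rank below it has slack zero. By Lemma 2, the front strictly prefers the slot above her own. So the outcome is not locally envy-free.

KBB produces the same play, whatever the bidders know. Every ordinary RBB bid is less than $1/16$, and hence less than every valuation. The other two bidders never target a slot held by someone else. ∎

**Remark 1.** An additional bidder with valuation zero always bids zero and changes nothing. The bound therefore also holds with more bidders than slots.

## 5 Balanced Bidding with Recall

All BBR bidders see the same outcomes, so in each round either all use BB or all use RBB. We show that in $\mathcal G_D$, a BB round sends the play back to $\mathbf b^0$ through at most two other profiles. Recall then makes the bidders retrace the slow RBB play.

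**Resetting profiles.** Call a profile of ordinary bids *resetting* if all ordinary bidders have just targeted slot $n+1$. Each such bid is within $\gamma_{n+1}/12$ of its owner's valuation. The utility of any slot in $[2,n+1]$ to an ordinary bidder is then at most

$$\theta_1B^H\Big(\frac{B^{-H-1}}{12}+\frac{n\delta}{16}\Big)<\frac{\theta_1}{16}.$$

So under either BB or RBB, all ordinary bidders target slot $1$, and the next profile is $\mathbf b^0$.

**The first rounds.** In the initial state, BBR uses BB and each bidder bids half her valuation. Call this profile $\mathbf e$. Its outcome is new, so BB is used again. To an ordinary bidder, slot $n+1$ now has utility at least $\theta_{n+1}/48$, and every lower slot has utility at most $\theta_{n+1}/(12B)$. The next profile is therefore resetting.

**Leaving the RBB play.** In each $\mathbf b^k$, the maximum slack is positive and is attained at a unique rank $i_k\le n$. In regular states, and after the second round of a collapse, this is rank $\rho$. After the first round of a collapse it is rank $n$, by (5) and $n-r\ge6d$.

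Under BB, all ordinary bidders follow rank $i_k$. If $i_k=n$, as is the case for $k=0$, the result is resetting. If $i_k<n$, call the result $\mathbf c^k$. In $\mathbf c^k$, all ordinary bidders share one position strictly between $Y_1$ and $Y_n$. Rank $n$ then has the unique maximum slack, so BB takes $\mathbf c^k$ to a resetting profile.

It remains to exclude an RBB round at $\mathbf c^k$.

**Lemma 6.** *The profiles $\mathbf c^k$ are pairwise distinct.*

*Proof.* The bids in $\mathbf c^k$ have the form $(1-\gamma)v_a+\gamma\beta$, where $\beta$ is the bid of rank $i_k$ in $\mathbf b^k$. Any two of them determine $\gamma$ and $\beta$. By Lemma 2, they also determine the lineage of $\beta$. We recover $k$ from this lineage.

The *epoch* of a start state consists of that state, the states of its refill, and the state immediately before it, if a collapse led to it. Every $k$ with $i_k<n$ lies in an epoch. Within an epoch, the level at rank $i_k$ increases by one per round. So it suffices to recover the value of the epoch's start state.

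By Lemma 3, each new cluster bid either extends an old cluster bid by a short step or is made by a front at a long rank. Delete all trailing short steps from the lineage of $\beta$. What remains has one of three forms, which can be told apart by the length and the last step.

1. *Length $1$.* It is the lineage of a bid in $\mathbf b^0$, and the epoch is the first.

2. *Length $t\ge2$ and last step $\varepsilon_t$.* It is the lineage of a bid made by a front of rank $t$ during the refill. Its first $t-1$ bidders formed the chain at that time. The low ones among them are the chain of the start state.

3. *Length $s+1$ and last step $\varepsilon_{s+2}\ne\varepsilon_{s+1}$.* It is the lineage of a bid at position $Q$ in Lemma 5. Its first $s-1$ bidders form $A'\setminus\{x\}$, and the next is the bidder $a$ of that proof. If $a$ is high, the increment started from an even value, and $\min(x,D)=D$. If $a$ is low, it started from an odd value, and $x=\min(a,D)-1$. Either way we obtain $\operatorname{val}(A')$. ∎

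*Proof of Theorem 1 for BBR.* We claim that, until it reaches $\mathbf b^N$, the play makes only the following moves:

- from $\mathbf e$ or from some $\mathbf c^k$ to a resetting profile, by BB;
- from a resetting profile to $\mathbf b^0$;
- from $\mathbf b^k$ to $\mathbf c^k$ or to a resetting profile, by BB;
- from $\mathbf b^k$ to $\mathbf b^{k+1}$, by RBB.

Suppose this holds up to a visit to $\mathbf c^k$. Then $k\ge1$, and every visit to $\mathbf b^k$ came from $\mathbf b^{k-1}$ by an RBB round. In such a round bidder $n+1$ targets her own slot, so her bid depends only on $\mathbf b^{k-1}$. The bid of bidder $n+2$ is not a price. Thus all visits to $\mathbf b^k$ have the same outcome, and BB is used there at most once.

So $\mathbf c^k$ is being entered for the first time. Its bids differ from those of the other $\mathbf c^l$ by Lemma 6. They differ from those of every $\mathbf b^l$, in which bidder $1$ has position $Y_1$. They are larger than the bids in $\mathbf e$ and smaller than those in a resetting profile. All ordinary bids are prices, so the current outcome is new and BB is used. This proves the claim.

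The index $k$ advances by at most one per round. Hence the first $N+1$ outcomes all come from the listed profiles. We already know that no $\mathbf b^k$ is locally envy-free.

In each of the other listed profiles, the ordinary bidders have just targeted a common slot, and their bids are below $1/16$. They are therefore ranked by name, and $\beta_2-\beta_1\le\delta/16\le v_2-\beta_2$. It follows that

$$\theta_2(v_2-\beta_1)\le2\theta_2(v_2-\beta_2)<\theta_3(v_2-\beta_2).$$

So bidder $2$ strictly prefers the slot above her own. ∎

**The bids lie on the grid.** By (2), every ordinary bid with position at most $2H+1$ is a multiple of $B^{-4H-4}$. By (1), so is every ordinary bid in the first two BBR rounds. When bidder $n+1$ targets a slot below the top, her bid is thus a multiple of $B^{-5H-5}$.

She targets the top slot only if $1/4-\beta_{n+1}\ge B^{-H-1}/6$, and doing so halves this difference. This can happen at most $(H+2)\log_2B$ times in a row. Hence all her bids are multiples of $B^{-6H-7}$. The bids of bidder $n+2$ need at most one more binary digit. All bids considered in Secs. 4 and 5 are therefore multiples of $\mathsf{inc}=B^{-8H}$, which completes the proof of Theorem 1.

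## 6 Conclusion

We have shown that, under simultaneous updates, RBB, KBB and BBR can avoid every locally envy-free outcome for $2^{\Omega(m^{1/3})}$ rounds. The convergence properties in [2] therefore admit no deadline polynomial in the binary size of the auction, even when consecutive click-through rates are well separated. Likewise, the factor $2^m$ in the analysis of [3] cannot be replaced by a polynomial.

Two questions remain open. The first is the gap between the exponents $m^{1/3}$ and $m$. Our construction loses because a single refill uses up $\Theta(D^3)$ high bidders. The second concerns numerical scale. Our auction has steeply decaying click-through rates, exponentially close valuations and an exponentially fine grid. It therefore gives no superpolynomial bound in terms of $1/\mathsf{inc}$, and it exhibits no significant loss of welfare. We do not know whether a similar delay can occur when the spread of the rates and the inverse gaps between valuations are polynomially bounded.
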